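\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,times,hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Learning with Gradient Descent Beyond the Weak Convexity Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical risk of a two layer network of width $M$ and output scaling $M^{-c}$ is $O(M^{-c})$-weakly convex. For general data, the stability guarantees built on this fact end at training time $M^{c}$. We show that from a random initialisation the correct horizon is $M^{1-o(1)}$, for every scaling $c\in[1/2,1]$. Until then, gradient descent on both layers satisfies the stability and optimisation bounds of a convex problem, with no approximation error from non-convexity. In the kernel scaling this lowers the width required for stability from quadratic to nearly linear in the training time. The reason is that negative curvature along the trajectory is governed by the gradient norm, which decays even when the training loss does not. The results hold for arbitrary data in any dimension with the sine activation, or with the sigmoid and tanh when the initial weights have standard deviation $1/\log M$. They hold for all smooth bounded activations on nearly orthogonal inputs. We also prove that stability can fail at time $M\,\mathrm{polylog}\,M$, and that without any such condition it can fail at time $M^{c}\,\mathrm{polylog}\,M$.
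\end{abstract}

\section{Introduction}
Gradient descent generalises on smooth convex losses because it is stable. After $t$ steps of size $\eta$, replacing one of $N$ examples moves the output by $O(\eta t/N)$ \cite{BE,HRS}. Without convexity this bound acquires a factor exponential in $\eta t$. Richards and Rabbat \cite{RR} showed that the rate in the exponent can be taken to be $\epsilon$, the magnitude of the most negative eigenvalue of the Hessian. For a two layer network of width $M$ whose output is multiplied by $M^{-c}$, they obtained $\epsilon=O(M^{-c})$. Training is therefore stable while $\eta t\lesssim M^{c}$, which we call the \emph{weak convexity horizon}. They inferred that a larger scaling $c$ permits longer training.

Their framework lets $\epsilon$ shrink along the trajectory, as it does in experiments \cite{Sagun}, but they do not prove that it shrinks. Later work derives such a decrease from a vanishing training loss \cite{TT}. That argument is unavailable when labels are noisy or the target is hard, which are the cases where early stopping matters. To our knowledge, stability bounds for general data all retain the condition $\eta t\lesssim M^{c}$ \cite{RK,LJY,Wang}. For $c=1/2$ the same time limits the general theory of lazy training, where it is tight over the class of all smooth models \cite{BL}. We ask whether it is also the true limit for neural networks.

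It is not. Each neuron descends a potential, namely the correlation of its output with the current residuals. Negative curvature comes from the second derivative of this potential, and the gradient of the risk samples its first derivative at all the neurons. If the neurons are spread at random and the potential is regular enough, a small gradient forces the potential to be nearly flat, however large the residuals are. We turn this observation into a dimension-free analysis. The contributions are as follows.
\begin{itemize}[leftmargin=*]
\item \textbf{Decay of Negative Curvature.} The negative curvature that any one neuron accumulates is $o(1)$ until time $M^{1-o(1)}$, with no condition on the labels (Theorem \ref{thm:curv}).
\item \textbf{Generalisation and Test Error Bounds.} Over this horizon gradient descent has the stability of a convex problem (Theorem \ref{thm:gen}) and competes with every function in the tangent kernel space at the convex rate (Theorem \ref{thm:test}). For $c=1/2$ the exponent of the required width is optimal (Proposition \ref{prop:width}).
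\item \textbf{Role of the Scaling and Sharpness.} Within the horizon the network follows its linearisation, so $c$ only changes the units of time and of the weights (Theorem \ref{thm:lin}). For every $c$, stability can fail at time $M\,\mathrm{polylog}\,M$ (Theorem \ref{thm:lower}).
\end{itemize}
Section \ref{sec:gen} gives the setting and the curvature and generalisation bounds. Section \ref{sec:test} treats the test error, and Section \ref{sec:scale} the scaling and the lower bounds. The appendices contain complete proofs.

\subsection{Related Work}
\textbf{Stability of Shallow Networks.} For the square loss and $c=1/2$, the approach of \cite{RR} was developed into test error bounds under $M\gtrsim(\eta t)^5$ \cite{RK} and then $M\gtrsim(\eta t)^3$ \cite{LJY}. The work \cite{Wang} covers general $c$, and its generalisation bound requires $M\gtrsim(\eta t)^{1/c}$ among other conditions. These results allow a deterministic initialisation and twice differentiable activations. We use randomness and more regularity, and Theorem \ref{thm:lower} shows that some additional hypothesis is unavoidable. Much longer horizons are known when the loss decays quickly, both for stability \cite{TT} and for mean field approximation \cite{GB}. We assume no such decay.

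\textbf{Width and the Kernel Regime.} Wide networks follow their linearisation \cite{JGH,COB}. For gradient flow on the square loss with no conditioning assumption, \cite{BL} bounds the error at time $T$ by $O(T/\sqrt M)$, and asks what happens at later times and for other losses. Theorem \ref{thm:lin} addresses both questions for our networks. The closest test error bound is \cite{NM}, for least squares under a source condition of order $\varrho$. It requires width $\mathrm{poly}(d)(\eta t)^{2\varrho}$ if $\varrho\ge1/2$ and $\mathrm{poly}(d)(\eta t)^{3-4\varrho}$ if $\varrho<1/2$, up to logarithms. Nearly linear width was thus known at $\varrho=1/2$. That work obtains faster rates than ours under capacity conditions, and does not study stability.

\textbf{Sources of the Techniques.} We borrow leave-one-out trajectories from non-convex estimation \cite{MWCC}, and the use of hypercontractivity from the theory of random features \cite{MMM}. Inequality \eqref{E2} is a splitting into flat and peaked parts of the kind found in \cite{ALPT}, which we prove by PAC-Bayesian smoothing \cite{AC}. Lemma \ref{lem:max} follows the dyadic proof of the Rademacher--Menshov inequality. The lower bound uses a slow passage through a loss of stability \cite{Neishtadt}.

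\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm of a tensor. On $\R^N$ we use $\langle w,w'\rangle_N=\frac1N\sum_iw_iw_i'$ and its norm $\|\cdot\|_N$. We set $u_+=\max\{u,0\}$.

\section{Setup and Generalisation Error Bounds}
\label{sec:gen}
Section \ref{sec:setup} describes the model, Section \ref{sec:genthm} states the bounds, and Section \ref{sec:sketch} outlines the argument.

\subsection{Two Layer Networks and Gradient Descent}
\label{sec:setup}
The sample consists of examples $Z_i=(x_i,y_i)$, $i=1,\dots,N$, with $x_i\in\R^d$. The network has $M=2m$ neurons and scaling $c\in[1/2,1]$. We group the neurons into pairs $\theta=(a^+,v^+,a^-,v^-)\in\R^{2d+2}$, write $\omega=(\theta_1,\dots,\theta_m)$, and set
\begin{align*}
f(x,\omega)=\frac1{M^c}\sum_{j=1}^m\phi(\theta_j,x),\qquad
\phi(\theta,x)=v^+\sigma(\langle a^+,x\rangle)+v^-\sigma(\langle a^-,x\rangle).
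\end{align*}
The initialisation is the usual symmetric one \cite{COB,NM}. That is, $\theta_{j,0}=(a_j,1,a_j,-1)$, where the $a_j\sim\mathcal N(0,\gamma^2I_d)$ are independent of each other and of the sample, and $0<\gamma\le1$. Each pair initially outputs zero.

The loss is $\ell(\omega,Z)=g(f(x,\omega),y)$ and the empirical risk is $R(\omega)=\frac1N\sum_i\ell(\omega,Z_i)$. Both layers are trained, by $\omega_{s+1}=\omega_s-\eta\nabla R(\omega_s)$. For an i.i.d.\ sample, $r(\omega)=\E_Z[\ell(\omega,Z)]$ is the population risk.

\begin{assumption}[Regularity]
\label{ass:reg}
Inputs satisfy $\|x\|\le1$. For each label $y$, the function $g(\cdot,y)$ is non-negative and convex, its derivative $g'$ is $1$-Lipschitz, and $g(0,y)\le1$. The activation is infinitely differentiable, with $\|\sigma^{(k)}\|_\infty<\infty$ for each $k\ge0$.
\end{assumption}
This includes the logistic and square losses. Put $B=\max\{2,\,4\max_{k\le2}\|\sigma^{(k)}\|_\infty\}$, and fix arbitrary constants $\zeta\in(0,1)$, $\nu>0$ and $A\ge3$.

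\begin{assumption}[Activation and Initialisation]
\label{ass:init}
At least one of the following holds.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\|\sigma^{(k)}\|_\infty\le C_\sigma^{k+1}k!$ for all $k$, as for the sigmoid and $\tanh$, and $\gamma\le1/\log M$.
\item $\|\sigma^{(k)}\|_\infty\le C_\sigma^{k+1}$ for all $k$, as for the sine.
\item $\gamma\le M^{-\nu}$.
\item $|\langle x_i,x_k\rangle|\le M^{-\nu}\|x_i\|\|x_k\|$ for all $i\ne k$.
\end{enumerate}
\end{assumption}
Cases (a)--(c) place no restriction on the data, and cases (b) and (d) allow $\gamma=1$. For a random sample we only need (d) with probability $1-M^{-A-2}$. For example, this holds for uniform inputs on the sphere when $d\ge M^{3\nu}$ and $N\le M^A$.

Near initialisation the risk has smoothness $O(M^{1-2c})$. Progress is therefore measured by the \emph{effective time}
\[
\tau=\eta t\,M^{1-2c}.
\]

\begin{assumption}[Step Size and Horizon]
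\label{ass:time}
We have $1\le N,t\le M^A$, $\ \eta M^{1-2c}\le1/(4B^2)$, $\ \tau\le N$, and
\[
\eta t\le\gamma^2M^{1-\zeta}.
\]
\end{assumption}
Even the convex generalisation bound is vacuous when $\tau>N$, so the substantive condition is the last one. Since $\zeta$ is arbitrary, it describes a horizon $M^{1-o(1)}$ whenever $\gamma\ge1/\log M$. All results concern $M\ge M_0$, where $M_0$ depends only on $\sigma,\zeta,\nu,A$. It does not depend on $d$, $c$ or the data.

\subsection{Curvature and Generalisation Error Bounds}
\label{sec:genthm}
Let $\rho_s\in\R^N$ be the vector of residuals $g'(f(x_i,\omega_s),y_i)$. For $w\in\R^N$ define the potential
\[
V_w(\theta)=\frac1N\sum_{i=1}^Nw_i\,\phi(\theta,x_i).
\]
The $j$th block of $\nabla R(\omega_s)$ is $M^{-c}\nabla V_{\rho_s}(\theta_{j,s})$. If $g$ is twice differentiable, dropping the positive semi-definite part of the Hessian gives
\begin{equation}
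\label{eq:hess}
u^\top\nabla^2R(\omega_s)u\ge-\sum_{j=1}^m\epsilon_{j,s}\|u_j\|^2,\qquad
\epsilon_{j,s}:=M^{-c}\|\nabla^2V_{\rho_s}(\theta_{j,s})\|.
\end{equation}
The usual estimate is $\epsilon_{j,s}\lesssim M^{-c}\|\rho_s\|_N$. Our first result improves on it along the trajectory.

\begin{theorem}[Decay of Negative Curvature]
\label{thm:curv}
Fix a sample and let Assumptions \ref{ass:reg}--\ref{ass:time} hold. There is an event $\mathcal E$, of probability at least $1-M^{-A-2}$ over the initialisation, on which for all $j$ and all $s<t$
\begin{align}
\sum_{k=0}^{t-1}\eta\,\epsilon_{j,k}&\le M^{\zeta/20}\sqrt{\frac{\eta t}{\gamma^2M}}\le M^{-\zeta/4},\label{eq:sum}\\
\epsilon_{j,s}&\le\frac{M^{\zeta/10}}{\gamma}\Big(\frac{\|\nabla R(\omega_s)\|}{\sqrt M}+\frac1{M^c}\sqrt{\frac1N+\frac{1+\tau}M}\Big).\label{eq:point}
\end{align}
\end{theorem}
The average of $\|\nabla R(\omega_s)\|^2$ over the run is at most $4/(3\eta t)$. At a typical step, the first term in brackets in \eqref{eq:point} is thus $O(M^{-c}\tau^{-1/2})$. So the most negative eigenvalue shrinks during training even if the loss stays of order one.

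Let $\omega^{(i)}_s$ be the iterates from the same initialisation when $Z_i$ is replaced by another example $Z_i'$.

\begin{theorem}[Generalisation Error Bound]
\label{thm:gen}
Let Assumptions \ref{ass:reg}--\ref{ass:time} hold and suppose $|g'|\le1$. On $\mathcal E$, simultaneously for all $i$, all $Z_i'$, all $s\le t$ and all $\|x\|\le1$,
\begin{equation}
\label{eq:stab}
\|\omega_s-\omega_s^{(i)}\|\le\frac{6B\,\eta t\,M^{1/2-c}}N,\qquad
|f(x,\omega_s)-f(x,\omega_s^{(i)})|\le\frac{6B^2\tau}N.
\end{equation}
For an i.i.d.\ sample, $|\E[r(\omega_t)-R(\omega_t)]|\le(6B^2\tau+1)/N$.
\end{theorem}
Up to constants, these are the bounds of \cite{HRS} for a convex loss with the same Lipschitz constant. The weak convexity horizon allows effective time $\tau\lesssim M^{1-c}$. Theorem \ref{thm:gen} allows essentially its square, $\tau\le\gamma^2M^{2(1-c)-\zeta}$. For $c=1/2$, the condition $M\gtrsim(\eta t)^2$ becomes $M\ge(\eta t)^{1+o(1)}$.

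\subsection{Proof Sketch of Theorems \ref{thm:curv} and \ref{thm:gen}}
\label{sec:sketch}
Take $c=1/2$ and $\gamma=1$, and ignore factors $M^{o(1)}$. For fixed $w$, Assumption \ref{ass:init} makes $V_w$ behave like a polynomial of degree $o(\log M)$. Its second derivative near a fresh random pair is then bounded, with high probability, by the root mean square of its first derivative. For $w=\rho_s$ the latter is about $\|\nabla R(\omega_s)\|$. This suggests
\[
\sum_s\eta\,\epsilon_{j,s}\lesssim M^{-1/2}\sum_s\eta\|\nabla R(\omega_s)\|\lesssim\sqrt{\eta t/M}.
\]

The first obstacle is that $\rho_s$ depends on pair $j$, and a residual aligned with one pair can give it large curvature while the gradient is small. We compare with a run in which pair $j$ is frozen, whose residuals are independent of that pair. The two runs are close provided gradient descent is stable. Thus small curvature gives stability, stability gives near independence, and near independence gives small curvature. An induction on time closes this loop.

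The second obstacle is that this controls $\max_j\sum_s\epsilon_{j,s}$, whereas a Gr\"onwall argument needs $\sum_s\max_j\epsilon_{j,s}$. A perturbation might keep moving to whichever pair is currently least stable. We exclude this by a maximal inequality. For the difference $e_s$ between two runs, it bounds $\sum_j\max_s\|e_{j,s}\|^2$ in terms of $\max_s\|e_s\|^2$ and the energy dissipated by the convexity of $g$.

\begin{remark}[Uniform Initialisation]
\label{rem:cube}
Gaussianity is used only in Lemma \ref{lem:moment}. In a fixed dimension $d$, that lemma also holds with $\gamma=1$ for arbitrary data if $\sigma$ is real analytic and $a_j$ is uniform on $[-1,1]^d$. Theorems \ref{thm:curv}--\ref{thm:lin} follow in this case too, with $M_0$ depending on $d$.
\end{remark}

\section{Test Error Bounds}
\label{sec:test}
The test error bound of \cite{RR} contains an approximation error of order $\epsilon(\eta t+\|\omega^\star-\omega_0\|^2)$, where $\omega^\star$ is the comparator. Against the linearised network no such term is needed. Write $\bar f(x,u)=\langle\nabla f(x,\omega_0),u\rangle$, and let $\bar R(u)$ be its empirical risk. Let $\mathcal H$ be the reproducing kernel Hilbert space of the tangent kernel
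\[
\E_a\big[\sigma(\langle a,x\rangle)\sigma(\langle a,x'\rangle)+\sigma'(\langle a,x\rangle)\sigma'(\langle a,x'\rangle)\langle x,x'\rangle\big],
\]
where $a$ has the law of $a_j$. This space depends on $\gamma$. For $f^\star\in\mathcal H$ put $r(f^\star)=\E[g(f^\star(x),y)]$.

\begin{theorem}[Test Error Bound]
\label{thm:test}
Let Assumptions \ref{ass:reg}--\ref{ass:time} hold. On $\mathcal E$, for every $u$,
\begin{equation}
\label{eq:opt}
R(\omega_t)\le\bar R(u)+(1+M^{-\zeta/4})\frac{\|u\|^2}{2\eta t}.
\end{equation}
If also $|g'|\le1$ and the sample is i.i.d., then for every $f^\star\in\mathcal H$
\begin{equation}
\label{eq:test}
\E[r(\omega_t)]-r(f^\star)\le
\underbrace{\frac{6B^2\tau+2}N}_{\textbf{Generalisation Error}}+
\underbrace{\frac{\|f^\star\|_{\mathcal H}^2}{\tau}}_{\textbf{Optimisation Error}}.
\end{equation}
\end{theorem}
Inequality \eqref{eq:opt} is the standard guarantee for the last iterate on a smooth convex function, with its constant preserved up to $1+o(1)$. Neither bound restricts the norm of the comparator, and $f^\star$ need not minimise the risk. For $c=1/2$, $\gamma\ge1/\log M$ and $\eta t=\sqrt N$, the right side of \eqref{eq:test} is $O((1+\|f^\star\|_{\mathcal H}^2)/\sqrt N)$ at width $N^{1/2+o(1)}$. The stability analyses of least squares in \cite{LJY,Wang} use width $N^{3/2}$ for the rate $N^{-1/2}$ in this scaling.

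For $c=1/2$, the bound \eqref{eq:test} holds up to $\tau=M^{1-o(1)}$, and a counting argument shows that this exponent is optimal. Our lower bounds use the smoothed hinge loss
\begin{equation}
\label{eq:hinge}
g(\widehat y,y)=\psi(y\widehat y),\quad|y|\le1,\qquad
\psi(u)=\begin{cases}1-u&u\le1/2,\\ \frac12(3/2-u)_+^2&u>1/2,\end{cases}
\end{equation}
which satisfies Assumption \ref{ass:reg} and $|g'|\le1$.

\begin{proposition}[Necessary Width]
\label{prop:width}
Take $\sigma=\sin$, $\gamma=1$ and the loss \eqref{eq:hinge}. There are a dimension $d$, a distribution and an $f^\star\in\mathcal H$ with $r(f^\star)=0$ and $\|f^\star\|_{\mathcal H}^2\le M^{1+\zeta}$, such that every network of width $M$ with weights in $[-M^A,M^A]$ has population risk at least $1/4$.
\end{proposition}
Hence no algorithm that returns such a network satisfies \eqref{eq:test} with $\tau=M^{1+2\zeta}$ and $N\ge\tau^2$.

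\section{Network Scaling and the Length of the Horizon}
\label{sec:scale}
Section \ref{sec:lin} identifies the effect of $c$ within the horizon. Section \ref{sec:lower} shows that no choice of $c$ extends it.

\subsection{Influence of the Scaling}
\label{sec:lin}
Let $u_{s+1}=u_s-\eta\nabla\bar R(u_s)$ with $u_0=0$, and let $\bar\rho_s$ be the residuals of $\bar f(\cdot,u_s)$. Let $P=\sum_{s<t}\|\omega_{s+1}-\omega_s\|$ be the length of the network's path.

\begin{theorem}[Linearisation]
\label{thm:lin}
Let Assumptions \ref{ass:reg}--\ref{ass:time} hold. On $\mathcal E$,
\[
\frac1t\sum_{s=0}^{t-1}\|\rho_s-\bar\rho_s\|_N^2\le M^{\zeta/4}\frac{\eta t}{\gamma^2M},\qquad
\max_{s\le t}\|\omega_s-\omega_0-u_s\|^2\le M^{\zeta/4}\frac{\eta t}{\gamma^2M}\,P^2.
\]
\end{theorem}
For the square loss, $\rho_s-\bar\rho_s$ is the difference between the two models' predictions on the sample. With $c=1/2$, the general bound of \cite{BL} on its squared norm is of order $(\eta t)^2/M$. On average over time, Theorem \ref{thm:lin} replaces this by essentially $\eta t/M$.

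The sequence $M^{1/2-c}u_s$ is exactly the linearised trajectory for scaling $1/2$ and step size $\eta M^{1-2c}$. At a given effective time, increasing $c$ therefore leaves the linearised predictor unchanged and multiplies the displacement of the weights by $M^{c-1/2}$. This is consistent with the growth of the weight norm observed in \cite{RR}, although their experiments start the first layer at zero. In our regime that growth is a change of units.

\subsection{Lower Bounds}
\label{sec:lower}
Call $u^\star$ an \emph{inflection} of $\sigma$ if $\sigma'(u^\star)>0=\sigma''(u^\star)>\sigma'''(u^\star)$. The sigmoid, $\tanh$ and sine each have an inflection at $0$.

\begin{theorem}[Loss of Stability]
\label{thm:lower}
Take $d=2$, the loss \eqref{eq:hinge}, any $c\in[1/2,1]$, $M^{-1}\le\eta\le M^{2c-1}$ and $M^3\le N\le M^A$. Let $\sigma$ satisfy Assumption \ref{ass:reg}, and consider two cases.
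\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\sigma$ has an inflection at $0$ and $1/\log M\le\gamma\le1$. Set $H=M$.
\item $\sigma$ vanishes on $(-\infty,1.1]$, it has an inflection at $1.2$, and $\gamma=1$. Set $H=M^c$.
\end{enumerate}
In each case there are two fixed samples differing in one example, and a $t$ with $\eta t\le H(\log M)^{18}$, such that with probability tending to one as $M\to\infty$
\[
\max_{s\le t}\|\omega_s-\omega_s^{(i)}\|\ge(\log M)^{-8}.
\]
\end{theorem}
The first bound in \eqref{eq:stab} would be $o(1/M)$ here. Case (i) therefore shows that the horizon for that bound has exponent exactly one, for every scaling. Case (ii) shows that Assumption \ref{ass:init} cannot simply be dropped. For some infinitely differentiable activations, the horizon of \cite{RR} is sharp up to logarithms even from a random initialisation.

\section{Conclusion}
Under Assumption \ref{ass:init} with $\gamma=M^{-o(1)}$, a randomly initialised two layer network trains like a convex model until time $M^{1-o(1)}$, whatever its scaling. Shortly afterwards its weights can become unstable. The neurons move by $o(1)$ within the horizon, so these are not feature learning results. Theorem \ref{thm:lower} concerns the weights, and does not assert that the test error becomes large. We have not determined the horizon for the sigmoid with unit Gaussian initialisation on arbitrary data, nor tried to make $M_0$ small. Deeper networks and stochastic gradients are also not covered.

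\appendix

\section{Proofs of the Curvature and Generalisation Error Bounds}
Section \ref{app:notation} fixes notation. Sections \ref{app:moment} and \ref{app:event} construct the event $\mathcal E$, and the analysis on that event is deterministic. The letter $C$ denotes constants depending only on $\sigma,\zeta,\nu,A$ (and on $k,q$ in Section \ref{app:moment}). We use without comment that $M$ is large.

\subsection{Notation}
\label{app:notation}
Set $T=\eta t$, $h=\eta M^{-c}$ and
\[
\Lambda=M^{\zeta/40},\quad\varepsilon=\Lambda^{-10},\quad\delta=\gamma\varepsilon,\quad
\lambda=\frac\Lambda M+\frac1N,\quad\mu=\sqrt{T/M},\quad\mu_0=\sqrt{\tau/M}=M^{-c}\sqrt T.
\]
Assumption \ref{ass:time} gives
\begin{equation}
\label{eq:params}
\max\{h,\mu_0\}\le\mu\le\varepsilon\delta,\qquad\lambda\tau\le2,\qquad h^2MB^2\le\eta/4.
\end{equation}
For vectors $b_s\in\R^N$ and $n\le t$, put $D=(\eta\sum_{s<n}\|b_s\|_N^2)^{1/2}$. By Cauchy--Schwarz,
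\begin{equation}
\label{eq:cs}
h\sum_{s<n}\|b_s\|_N\le\mu_0D,\qquad\sqrt{M\lambda}\;h\sum_{s<n}\|b_s\|_N\le\sqrt2\,D.
\end{equation}

Let $\mathcal B_j$ be the closed ball of radius $\delta$ around $\theta_{j,0}$. On it $|v^\pm|\le2$, so $\|\nabla\phi\|$ and $\|\nabla^2\phi\|$ are at most $B$. Hence $\|\nabla V_w\|$ and $\|\nabla^2V_w\|$ are at most $B\|w\|_N$ there, and $f(x,\cdot)$ is $BM^{1/2-c}$-Lipschitz on $\prod_j\mathcal B_j$. Define
\begin{gather*}
\kappa_j(w)=\sup_{\theta\in\mathcal B_j}\max\big\{\|\nabla V_w(\theta)\|,\ \gamma\|\nabla^2V_w(\theta)\|\big\},\qquad
Jw=\big(\nabla V_w(\theta_{j,0})\big)_{j\le m},\\
\|w\|_*^2=\E\|\nabla V_w(\theta_{1,0})\|^2+\frac{\|w\|_N^2}N,\qquad
\Gamma_j(n)=h\sum_{s<n}\kappa_j(\rho_s).
\end{gather*}
The expectation is over the initialisation with $w$ held fixed, so $\|\cdot\|_*$ is a deterministic norm, and $\|w\|_*\le2B\|w\|_N$. Each $\kappa_j$ is a seminorm that depends only on $a_j$, and $\kappa_j(w)\le B\|w\|_N$. The map $\nabla V_w$ is $\kappa_j(w)/\gamma$-Lipschitz on $\mathcal B_j$.

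The update reads $\theta_{j,s+1}=\theta_{j,s}-h\nabla V_{\rho_s}(\theta_{j,s})$. By induction, if $\Gamma_j(n)\le\delta$ then the path of pair $j$ over the first $n$ steps has length at most $\Gamma_j(n)$ and stays in $\mathcal B_j$. We write $f_s\in\R^N$ for the predictions of $\omega_s$ on the sample. We use two standard consequences of Assumption \ref{ass:reg}:
\begin{equation}
\label{eq:loss}
g'(u,y)^2\le2g(u,y),\qquad\big(g'(u,y)-g'(\tilde u,y)\big)(u-\tilde u)\ge\big(g'(u,y)-g'(\tilde u,y)\big)^2.
\end{equation}

\subsection{Curvature of a Fixed Potential}
\label{app:moment}
\begin{lemma}
\label{lem:moment}
For every fixed $w\in\R^N$, $\ \Prob\big(\kappa_j(w)>\sqrt\Lambda\,\|w\|_*\big)\le M^{-2A-4}$.
\end{lemma}
\begin{proof}
Let $U(a)=\frac1N\sum_iw_i\sigma(\langle a,x_i\rangle)$, so that $V_w(\theta)=v^+U(a^+)+v^-U(a^-)$. For a tensor valued function $Q$ of $a\sim\mathcal N(0,\gamma^2I)$, write $\|Q\|_{L^q}=(\E\|Q\|_F^q)^{1/q}$. Then
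\[
\|w\|_*^2=2\|U\|_{L^2}^2+2\|\nabla U\|_{L^2}^2+\|w\|_N^2/N.
\]
We claim that for each fixed $k\ge0$ and even $q\ge2$, uniformly in $w$,
\begin{equation}
\label{eq:claim}
\gamma^{(k-1)_+}\|\nabla^kU\|_{L^q}\le M^{o(1)}\|w\|_*.
\end{equation}
To see that this suffices, choose a constant $k_0\ge2$ with $\varepsilon^{k_0-1}\le M^{-A}$. Expand $U$, $\nabla U$ and $\nabla^2U$ around $a_j$ using derivatives of $U$ up to order $k_0$. Since $\delta\le\min\{\gamma,\varepsilon\}$ and $\|\nabla^{k_0+1}U\|_F\le C\|w\|_N$ everywhere,
\begin{align*}
\kappa_j(w)&\le C\sup_{\|a-a_j\|\le\delta}\big(|U(a)|+\|\nabla U(a)\|+\gamma\|\nabla^2U(a)\|\big)\\
&\le C\sum_{k\le k_0}\gamma^{(k-1)_+}\|\nabla^kU(a_j)\|_F+CM^{-A}\|w\|_N.
\end{align*}
Thus $\|\kappa_j(w)\|_{L^q}\le M^{o(1)}\|w\|_*$. Markov's inequality with $q>160(2A+4)/\zeta$ gives the lemma.

To prove \eqref{eq:claim}, let $\Pi_K$ be the $L^2$ projection onto polynomials of degree at most $K$, applied entrywise. We will choose $K=o(\log M)$.

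\emph{Low degrees.} The Hermite expansion shows that $\Pi_K\nabla=\nabla\Pi_{K+1}$, and that $\|\nabla Q\|_{L^2}\le\sqrt K\gamma^{-1}\|Q\|_{L^2}$ if $Q$ has degree at most $K$. Gaussian hypercontractivity \cite[Chapter 5]{Janson} gives $\|Q\|_{L^q}\le q^{K/2}\|Q\|_{L^2}$ for such $Q$. The tensor case follows from the scalar case by Minkowski's inequality. For $k\ge1$ we have $\Pi_K\nabla^kU=\nabla^{k-1}\Pi_{K+k-1}\nabla U$, and so
\[
\gamma^{k-1}\|\Pi_K\nabla^kU\|_{L^q}\le q^{K/2}(K+k)^{k/2}\|\nabla U\|_{L^2}\le M^{o(1)}\|w\|_*.
\]
For $k=0$ use $\|\Pi_KU\|_{L^q}\le q^{K/2}\|U\|_{L^2}$.

\emph{High degrees.} The remaining part is
\[
Y=(I-\Pi_K)\nabla^kU=\frac1N\sum_iw_i\chi_i\,x_i^{\otimes k},\qquad\chi_i=(I-\Pi_K)\sigma^{(k)}(\langle a,x_i\rangle).
\]
It is enough to show $\|Y\|_{L^q}\le C\|w\|_N/\sqrt N$.

In cases (a)--(c), put $n=K+1$. Subtracting from $\sigma^{(k)}$ its Taylor polynomial of degree $K$ at zero leaves $\chi_i$ unchanged. The operator $I-\Pi_K$ has norm at most $1+q^{K/2}$ on $L^q$, and a standard normal variable has $L^{qn}$ norm at most $\sqrt{qn}$. Therefore
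\[
\|\chi_i\|_{L^q}\le2q^{n/2}\,\|\sigma^{(k+n)}\|_\infty\frac{(\gamma\sqrt{qn})^n}{n!}\le2\|\sigma^{(k+n)}\|_\infty\Big(\frac{eq\gamma}{\sqrt n}\Big)^n.
\]
In case (c) a large constant $n$ makes this at most $M^{-A}$. In cases (a) and (b) take $n=\lceil\log M/\sqrt{\log\log M}\rceil$. The bound is then at most $(C/\sqrt n)^n\le M^{-A}$, where in (a) we use $(k+n)!\le2^{k+n}k!\,n^n$ and $\gamma\le1/n$. The triangle inequality gives $\|Y\|_{L^q}\le M^{-A}\|w\|_N$.

In case (d), take the constant $K=\lceil Aq/\nu\rceil$, so that $\|\chi_i\|_{L^{2q}}\le C$. We may discard zero inputs, for which $\chi_i=0$. Put $\bar w=w/N$, whose Euclidean norm is $\|w\|_N/\sqrt N$. Expanding $(\|Y\|_F^2)^{q/2}$ gives
\[
\E\|Y\|_F^q\le\sum_{i_1,\dots,i_q}|\bar w_{i_1}\cdots\bar w_{i_q}|\,\big|\E[\chi_{i_1}\cdots\chi_{i_q}]\big|.
\]
Tuples in which every index is repeated contribute at most $C\|\bar w\|^q$. Suppose instead that some index $i$ occurs once. The other distinct inputs in the tuple, once normalised, have Gram matrix at least $I/2$. So the projection of $x_i/\|x_i\|$ onto their span has length $\varrho\le\sqrt{2q}M^{-\nu}\le M^{-\nu/2}$. Conditioning on the projection of $a$ onto that span multiplies the norm of the degree $l$ Hermite component of $\chi_i$ by $\varrho^l$, and keeps these components orthogonal. The conditional expectation of $\chi_i$ thus has $L^2$ norm at most $CM^{-\nu K/2}$. By H\"older's inequality, all such tuples contribute at most
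\[
CM^{-\nu K/2}\Big(\sum_i|\bar w_i|\Big)^q\le CM^{-Aq/2}N^{q/2}\|\bar w\|^q\le C\|\bar w\|^q.\qedhere
\]
\end{proof}

For Remark \ref{rem:cube} it suffices to verify \eqref{eq:claim}. A real analytic function on $[-\sqrt d,\sqrt d]$ is approximated by polynomials at a geometric rate in $C^k$. On the cube, $U$ is therefore within $C\|w\|_N/N$ in $C^k$ of a polynomial $Q$ of degree $K=\lceil\log^2M\rceil$. The Markov inequality $\|\partial_lQ\|_\infty\le K^2\|Q\|_\infty$ and the Nikolskii inequality $\|Q\|_\infty\le(K+1)^d\|Q\|_{L^2}$ now give \eqref{eq:claim}.

\subsection{The Good Event and a Maximal Inequality}
\label{app:event}
Let $\rho^{(j)}_s$ be the residuals of gradient descent when pair $j$ is frozen at $\theta_{j,0}$. The frozen pair outputs zero, so $\rho_s^{(j)}$ is independent of $a_j$. Let $\mathcal E$ be the event that, for all $w\in\R^N$, all $j$ and all $s<t$,
\begin{align}
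\|w\|_*^2&\le\frac4M\|Jw\|^2+\lambda\|w\|_N^2,\label{E1}\\
\sum_{k=1}^m\big(\kappa_k(w)-\Lambda\|w\|_*\big)_+^2&\le\Lambda^2\|w\|_N^2,\label{E2}\\
\kappa_j(\rho_s^{(j)})&\le\Lambda\|\rho_s^{(j)}\|_*.\label{E3}
\end{align}

\begin{lemma}
$\Prob(\mathcal E)\ge1-M^{-A-2}$.
\end{lemma}
\begin{proof}
We show that each condition fails with probability at most $M^{-A-3}$. For \eqref{E3} this follows from Lemma \ref{lem:moment}, independence and a union bound.

For \eqref{E1} we use the matrix Chernoff bound \cite{Tropp}. If $X_1,\dots,X_m$ are independent $N\times N$ matrices with $0\preceq X_j\preceq bI$ and $\E X_j=I$, then $\sum_jX_j\succeq\frac m2I$ except with probability $Ne^{-m/(8b)}$. Define the symmetric matrix $G_j$ by $\langle w,G_jw\rangle_N=\|\nabla V_w(\theta_{j,0})\|^2+\frac\Lambda M\|w\|_N^2$, and take $X_j=(\E G_j)^{-1/2}G_j(\E G_j)^{-1/2}$. We may use $b=(B^2+1)M/\Lambda$. So $\E G_1\preceq\frac2m\sum_jG_j$ except with probability $Ne^{-\Lambda/C}$, and this implies \eqref{E1}.

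For \eqref{E2}, let $n(w)$ be the number of $j$ with $\kappa_j(w)>\sqrt\Lambda\|w\|_*$. Lemma \ref{lem:moment} and independence give $\E e^{n(w)}\le2$ for each fixed $w$. Let $\xi$ be an independent standard Gaussian vector of the Euclidean space $(\R^N,\langle\cdot,\cdot\rangle_N)$. By Fubini's theorem and Markov's inequality, $\E_\xi e^{n(\xi)}\le2M^{A+3}$ except with probability $M^{-A-3}$. Assume this bound. The law of $w+\xi$ has relative entropy $\|w\|_N^2/2$ with respect to that of $\xi$. The Donsker--Varadhan inequality therefore gives, for all $w$ at once,
\[
\E_\xi\,n(w+\xi)\le\tfrac12\|w\|_N^2+\log\E_\xi e^{n(\xi)}\le\tfrac12\|w\|_N^2+C\log M.
\]
Since $\kappa_j$ is convex and $\xi$ is symmetric, $\kappa_j(w+\xi)\ge\kappa_j(w)$ with probability at least $1/2$. Also $\E\|\xi\|_*^2\le B^2+1$, so $\|\xi\|_*\le3B$ with probability at least $3/4$.

Put $\beta_j(w)=(\kappa_j(w)-\sqrt\Lambda\|w\|_*)_+$. Every $j$ with $\beta_j(w)>3B\sqrt\Lambda$ is counted by $n(w+\xi)$ with probability at least $1/4$. Hence there are at most $2\|w\|_N^2+C\log M$ such indices. Now let $\|w\|_N=1$ and $u>0$, and apply this to $3B\sqrt\Lambda\,w/u$:
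\[
\#\{j:\beta_j(w)>u\}\le\min\big\{M,\ 18B^2\Lambda u^{-2}+C\log M\big\}.
\]
As $\beta_j(w)\le B$, we integrate against $2u\,du$ over $[0,B]$, splitting at $M^{-1/2}$. This gives $\sum_j\beta_j(w)^2\le C\Lambda\log M\le\Lambda^2$, and \eqref{E2} follows by homogeneity.
\end{proof}

\begin{lemma}[Maximal Inequality]
\label{lem:max}
On $\mathcal E$, for any $n\le t$ and any $W_0=0,W_1,\dots,W_n\in\R^N$,
\[
\Big(\sum_{j=1}^m\max_{k\le n}\kappa_j(W_k)^2\Big)^{1/2}\le\Lambda^2\Big(\max_{k\le n}\|JW_k\|+\sqrt{M\lambda}\sum_{s<n}\|W_{s+1}-W_s\|_N\Big).
\]
\end{lemma}
\begin{proof}
Let $H=\max_k\|W_k\|_*$ and $S=\sum_{s<n}\|W_{s+1}-W_s\|_N$. For a dyadic interval $I\subseteq[0,n]$ with integer endpoints, let $W_I$ be the increment of $W$ over $I$, so $\|W_I\|_*\le2H$. Each $W_k$ is a sum of such increments, with at most one of each length. Therefore
\[
\max_{k\le n}\kappa_j(W_k)\le\sum_{l=0}^{\lfloor\log_2n\rfloor}\Big(2\Lambda H+\max_{|I|=2^l}\big(\kappa_j(W_I)-\Lambda\|W_I\|_*\big)_+\Big).
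\]
By \eqref{E2}, each summand has Euclidean norm over $j$ at most
\[
2\Lambda\sqrt MH+\Lambda\Big(\sum_{|I|=2^l}\|W_I\|_N^2\Big)^{1/2}\le2\Lambda\sqrt MH+\Lambda S.
\]
By \eqref{E1}, $\sqrt MH\le2\max_k\|JW_k\|+\sqrt{M\lambda}\,S$. The lemma follows because $M\lambda\ge1$ and there are at most $C\log M$ summands.
\end{proof}

\subsection{Stability under Additive Perturbations}
The next lemma handles both freezing a pair and replacing an example.

\begin{lemma}
\label{lem:pert}
Work on $\mathcal E$. Let $n\le t$ and suppose $\Gamma_j(n)\le\delta/2$ for all $j$. Consider a sequence
\[
\tilde\omega_0=\omega_0,\qquad\tilde\omega_{s+1}=\tilde\omega_s-\eta\nabla R(\tilde\omega_s)+\xi_s,
\]
with residuals $\tilde\rho_s$ on the original sample. Put $F=\sum_{s<n}\|\xi_s\|$ and $F_j=\sum_{s<n}\|\xi_{j,s}\|$, and assume $\mu_0F+\max_jF_j\le\delta/\Lambda$. Then the path of each pair of $\tilde\omega$ over the first $n$ steps has length at most $\delta$, and
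\[
\max_{s\le n}\|\omega_s-\tilde\omega_s\|\le3F,\qquad\Big(\eta\sum_{s<n}\|\rho_s-\tilde\rho_s\|_N^2\Big)^{1/2}\le3F.
\]
\end{lemma}
\begin{proof}
We induct on $n$, the case $n=0$ being trivial. Put $e_s=\omega_s-\tilde\omega_s$ and $b_s=\rho_s-\tilde\rho_s$. The hypotheses for $n$ imply those for $n-1$. So up to step $n-1$, each path $\tilde\theta_{j,\cdot}$ has length at most $\delta$ and $\|e_s\|\le3F$. Define
\[
D=\Big(\eta\sum_{s<n}\|b_s\|_N^2\Big)^{1/2},\quad X=\max\Big\{D,\max_{s\le n}\|e_s\|\Big\},\quad E_j=\max_{s\le n}\|e_{j,s}\|,\quad\bar E^2=\sum_jE_j^2.
\]
Subtracting the updates gives $e_{s+1}=e_s-q_s-p_s-\xi_s$, where
\[
q_{j,s}=h\nabla V_{b_s}(\tilde\theta_{j,s}),\qquad p_{j,s}=h\big(\nabla V_{\rho_s}(\theta_{j,s})-\nabla V_{\rho_s}(\tilde\theta_{j,s})\big).
\]
Both points lie in $\mathcal B_j$ for $s<n$, so
\begin{equation}
\label{eq:p}
\sum_{s<n}\|p_{j,s}\|\le\Gamma_j(n)E_j/\gamma\le\varepsilon E_j.
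\end{equation}

\emph{Bounding $\bar E$.} Let $W_k=h\sum_{s<k}b_s$, $\kappa_j^*=\max_{k\le n}\kappa_j(W_k)$ and $\bar\kappa^2=\sum_j(\kappa_j^*)^2$. For $1\le k\le n$, summation by parts gives
\[
\sum_{s<k}q_{j,s}=\nabla V_{W_k}(\tilde\theta_{j,k-1})-\sum_{s=1}^{k-1}\big(\nabla V_{W_s}(\tilde\theta_{j,s})-\nabla V_{W_s}(\tilde\theta_{j,s-1})\big).
\]
Each $\nabla V_{W_s}$ is $\kappa_j^*/\gamma$-Lipschitz on $\mathcal B_j$, and the path has length at most $\delta=\gamma\varepsilon$. The right side is thus within $2\varepsilon\kappa_j^*$ of $(JW_k)_j$. With \eqref{eq:p} we obtain
\[
\|e_{j,k}+(JW_k)_j\|\le2\varepsilon\kappa_j^*+\varepsilon E_j+F_j.
\]
We have $\|(JW_k)_j\|\le\kappa_j^*$, and $(\sum_jF_j^2)^{1/2}\le F$ by Minkowski's inequality. The last display therefore yields, in turn,
\[
\bar E\le2\bar\kappa+2F,\qquad\max_{k\le n}\|JW_k\|\le X+4\varepsilon\bar\kappa+2F.
\]
Lemma \ref{lem:max} and \eqref{eq:cs} now give $\bar\kappa\le\Lambda^2(3X+4\varepsilon\bar\kappa+2F)$. Since $\varepsilon\Lambda^2=o(1)$,
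\begin{equation}
\label{eq:Ebar}
\bar E\le C\Lambda^2(X+F).
\end{equation}

\emph{Energy estimate.} Let $\tilde f_s$ be the predictions of $\tilde\omega_s$. Taylor's theorem for $V_{b_s}$ and \eqref{eq:loss} give
\[
\langle q_s,e_s\rangle\ge\eta\langle b_s,f_s-\tilde f_s\rangle_N-\tfrac12hB\|b_s\|_N\|e_s\|^2\ge\eta\|b_s\|_N^2-\tfrac12hB\|b_s\|_N\|e_s\|^2.
\]
By \eqref{eq:params}, $\|q_s\|^2\le\eta\|b_s\|_N^2$. Since $e_s-q_s=e_{s+1}+p_s+\xi_s$,
\begin{align*}
\|e_{s+1}\|^2&\le\|e_s-q_s\|^2-2\langle e_{s+1},p_s+\xi_s\rangle\\
&\le\|e_s\|^2-\eta\|b_s\|_N^2+hB\|b_s\|_N\|e_s\|^2+2\sum_jE_j\|p_{j,s}\|+2X\|\xi_s\|.
\end{align*}
Sum over $s<k$ for each $k\le n$. Using $\|e_s\|^2\le3FX$ for $s<n$, together with \eqref{eq:cs}, \eqref{eq:p} and \eqref{eq:Ebar}, we get
\[
X^2\le3B\mu_0F\,X^2+C\varepsilon\Lambda^4(X+F)^2+2XF.
\]
Both $\mu_0F$ and $\varepsilon\Lambda^4$ are $o(1)$. If $X>3F$, the right side would be at most $(2/3+o(1))X^2$. Hence $X\le3F$.

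\emph{Path length.} Let $S_j=\sum_{s<n}\|e_{j,s+1}-e_{j,s}\|$, so $E_j\le S_j$. By \eqref{eq:cs} and \eqref{eq:p}, $S_j\le3B\mu_0F+\varepsilon S_j+F_j$, which gives $S_j\le\delta/2$. The path of $\tilde\theta_j$ has length at most $\Gamma_j(n)+S_j\le\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:curv}}
Work on $\mathcal E$. We prove by induction on $n\le t$ that
\begin{equation}
\label{eq:boot}
\Gamma_j(n)\le\Lambda^2\mu\quad\text{for all }j.
\end{equation}
This is trivial for $n=0$. Assume it for $n-1$, and note that $\Lambda^2\mu\le\Lambda^{-8}\delta$.

\paragraph{Descent.} Let $s<n$ and suppose $R(\omega_s)\le1$, which is true for $s=0$. Then $\|\rho_s\|_N\le\sqrt2$ by \eqref{eq:loss}. Each pair moves by at most $\sqrt2Bh$ in the next step, so it remains in $\mathcal B_j$. Smoothness of $g$ and Taylor's theorem for $V_{\rho_s}$ give
\begin{align*}
R(\omega_{s+1})&\le R(\omega_s)+\langle\rho_s,f_{s+1}-f_s\rangle_N+\tfrac12\|f_{s+1}-f_s\|_N^2\\
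&\le R(\omega_s)-\eta\|\nabla R(\omega_s)\|^2+\tfrac12\big(\sqrt2BM^{-c}+B^2M^{1-2c}\big)\eta^2\|\nabla R(\omega_s)\|^2.
\end{align*}
Since $M^{-c}\le M^{1-2c}$ and $B\ge2$, the step size condition yields
\begin{equation}
\label{eq:descent}
R(\omega_{s+1})\le R(\omega_s)-\tfrac34\eta\|\nabla R(\omega_s)\|^2.
\end{equation}
By induction this holds for all $s<n$. It follows that $\sum_{s<n}\eta\|\nabla R(\omega_s)\|\le\sqrt{4T/3}$, and that
\[
\Gamma_j(n)\le\Lambda^2\mu+\sqrt2Bh\le2\Lambda^2\mu\le\delta/2.
\]

\paragraph{The Gradient Controls the Potential.} For $s<n$, compare $\nabla V_{\rho_s}$ at $\theta_{j,0}$ and at $\theta_{j,s}$, and apply Lemma \ref{lem:max} to the single vector $\rho_s$:
\begin{align*}
\|J\rho_s\|&\le M^c\|\nabla R(\omega_s)\|+\varepsilon\Big(\sum_j\kappa_j(\rho_s)^2\Big)^{1/2}\\
&\le M^c\|\nabla R(\omega_s)\|+\varepsilon\Lambda^2\big(\|J\rho_s\|+\sqrt{2M\lambda}\big).
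\end{align*}
Rearranging and using \eqref{E1} gives
\begin{equation}
\label{eq:star}
\|\rho_s\|_*\le C\big(M^{c-1/2}\|\nabla R(\omega_s)\|+\sqrt\lambda\big).
\end{equation}
Summing over $s$, we obtain
\begin{equation}
\label{eq:starsum}
h\sum_{s<n}\|\rho_s\|_*\le C\mu(1+\sqrt{\lambda\tau})\le C\mu.
\end{equation}

\paragraph{Freezing One Pair.} Fix $j$ and put $b_s=\rho_s-\rho_s^{(j)}$. The frozen run has the form in Lemma \ref{lem:pert}, with $\xi_s$ equal to $h\nabla V_{\rho_s^{(j)}}(\theta_{j,0})$ in block $j$ and zero elsewhere. Its total perturbation over $k$ steps satisfies
\[
F(k):=\sum_{s<k}\|\xi_s\|\le\Gamma_j(k)+Bh\sum_{s<k}\|b_s\|_N.
\]
We claim $F(k)\le3\Lambda^2\mu$ for $k\le n$. This is trivial for $k=0$. If it holds for some $k<n$, then Lemma \ref{lem:pert} applies over $k$ steps. With \eqref{eq:cs} and the Lipschitz bound on $f$, it gives
\begin{equation}
\label{eq:frozen}
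h\sum_{s<k}\|b_s\|_N\le3\mu_0F(k),\qquad\|b_k\|_N\le3BM^{1/2-c}F(k).
\end{equation}
Since $h,\mu_0\le\mu$ and $F(k)=o(1)$, we get $h\sum_{s\le k}\|b_s\|_N\le C\mu F(k)\le\mu$. Thus $F(k+1)\le2\Lambda^2\mu+B\mu\le3\Lambda^2\mu$. This proves the claim, and also $h\sum_{s<n}\|b_s\|_N\le\mu$.

\paragraph{Closing the Induction.} By \eqref{E3} and the triangle inequality, for $s<n$,
\begin{equation}
\label{eq:close}
\kappa_j(\rho_s)\le\Lambda\|\rho_s^{(j)}\|_*+B\|b_s\|_N\le\Lambda\|\rho_s\|_*+C\Lambda\|b_s\|_N.
\end{equation}
Summing and using \eqref{eq:starsum} gives $\Gamma_j(n)\le C\Lambda\mu\le\Lambda^2\mu$. This proves \eqref{eq:boot}.

Finally, $\epsilon_{j,s}\le M^{-c}\kappa_j(\rho_s)/\gamma$. So \eqref{eq:boot} gives $\sum_{s<t}\eta\epsilon_{j,s}\le\Lambda^2\mu/\gamma$, which is \eqref{eq:sum}. By \eqref{eq:frozen}, $\|b_s\|_N\le C\Lambda^2\sqrt{\tau/M}$. Inserting this and \eqref{eq:star} into \eqref{eq:close} gives \eqref{eq:point}, because $C\Lambda^3\le M^{\zeta/10}$. \qed

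\subsection{Proof of Theorem \ref{thm:gen}}
\label{app:gen}
The sequence $\tilde\omega_s=\omega_s^{(i)}$ has the form in Lemma \ref{lem:pert}, with
\[
\xi_s=\frac\eta N\big(\nabla\ell(\tilde\omega_s,Z_i)-\nabla\ell(\tilde\omega_s,Z_i')\big).
\]
Suppose $\tilde\omega_s\in\prod_j\mathcal B_j$ for $s<n$. Then $\|\xi_{j,s}\|\le2Bh/N$, so $F\le2BTM^{1/2-c}/N$. Since $\tau\le N$,
\[
\mu_0F+\max_jF_j\le2B\mu\,\frac{\tau+\sqrt\tau}N\le4B\mu\le\delta/\Lambda.
\]
By \eqref{eq:boot} the lemma applies, and it places $\tilde\omega_n$ in $\prod_j\mathcal B_j$. By induction it applies with $n=t$. This gives the first bound in \eqref{eq:stab}, and the Lipschitz bound on $f$ gives the second.

For an i.i.d.\ sample with independent copies $Z_i'$, exchangeability gives the identity \cite{BE}
\[
\E[r(\omega_t)-R(\omega_t)]=\frac1N\sum_i\E\big[\ell(\omega_t,Z_i')-\ell(\omega_t^{(i)},Z_i')\big].
\]
Each difference is at most $6B^2\tau/N$ in absolute value, outside an event of probability $2M^{-A-2}$. On any run, $|g'|\le1$ implies that the output weights are bounded by $1+Bht\le CM^{1-c}$. Hence $|f|$ and $\ell$ are at most $CM$, and the exceptional event contributes at most $CM^{-A-1}\le1/N$. \qed

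\section{Proofs of the Test Error Bounds}
\subsection{Proof of Theorem \ref{thm:test}}
Work on $\mathcal E$. Write $\Delta_s=\omega_s-\omega_0$ and $R_s=R(\omega_s)$. Let $P_j$ be the path length of pair $j$ over $t$ steps. Minkowski's inequality gives $\sum_jP_j^2\le P^2$. By convexity of $g$, the identity $V_{\rho_s}(\theta_{j,0})=0$ and Taylor's theorem around $\theta_{j,s}$,
\begin{align*}
R_s-\bar R(u)&\le M^{-c}\sum_j\big(V_{\rho_s}(\theta_{j,s})-\langle\nabla V_{\rho_s}(\theta_{j,0}),u_j\rangle\big)\\
&\le\langle\nabla R(\omega_s),\Delta_s-u\rangle+M^{-c}\sum_j\frac{\kappa_j(\rho_s)}\gamma\Big(\frac{P_j^2}2+P_j\|u_j\|\Big).
\end{align*}
The update gives
\[
2\eta\langle\nabla R(\omega_s),\Delta_s-u\rangle=\|\Delta_s-u\|^2-\|\Delta_{s+1}-u\|^2+\eta^2\|\nabla R(\omega_s)\|^2.
\]
Put $Q=\eta\sum_{s<t}(R_s-R_t)$. Summing over $s<t$ and using $\Gamma_j(t)/\gamma\le\varepsilon$, we obtain
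\begin{equation}
\label{eq:regret}
2T\big(R_t-\bar R(u)\big)+2Q\le(1+\varepsilon)\|u\|^2+\sum_{s<t}\eta^2\|\nabla R(\omega_s)\|^2+2\varepsilon P^2.
\end{equation}
By \eqref{eq:descent},
\[
Q=\eta\sum_{s<t}(s+1)(R_s-R_{s+1})\ge\frac34\sum_{s<t}(s+1)\eta^2\|\nabla R(\omega_s)\|^2.
\]
So the sum in \eqref{eq:regret} is at most $4Q/3$, and Cauchy--Schwarz gives $P^2\le\frac43(1+\log t)Q$. As $\varepsilon(1+\log t)=o(1)$, the last two terms of \eqref{eq:regret} total at most $2Q$. This proves \eqref{eq:opt}.

For \eqref{eq:test} we sample a comparator, as in \cite{RaRe}. Let $\theta$ have the initial law of a pair. The tangent kernel equals $\frac12\E\langle\nabla\phi(\theta,x),\nabla\phi(\theta,x')\rangle$. Each $f^\star\in\mathcal H$ can therefore be written as
\[
f^\star(x)=\tfrac12\E\langle\nabla\phi(\theta,x),\Psi(\theta)\rangle,\qquad\text{with}\quad\tfrac12\E\|\Psi(\theta)\|^2=\|f^\star\|_{\mathcal H}^2.
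\]
Take $u_j=M^{c-1}\Psi(\theta_{j,0})$. Then $\E\|u\|^2/T=\|f^\star\|_{\mathcal H}^2/\tau$. For each $x$, the variable $\bar f(x,u)$ has mean $f^\star(x)$ and variance at most $B^2\|f^\star\|_{\mathcal H}^2/M$. Since $u$ is independent of the sample and $g$ is smooth,
\[
\E[\bar R(u)]\le r(f^\star)+\frac{B^2\|f^\star\|_{\mathcal H}^2}{2M}.
\]
The right side of \eqref{eq:opt} is non-negative, and the exceptional event contributes at most $1/N$ as in Section \ref{app:gen}. Using $\tau\le M^{1-\zeta}$,
\[
\E[R(\omega_t)]\le r(f^\star)+\Big(\frac{B^2}{2M}+\frac{1+\varepsilon}{2\tau}\Big)\|f^\star\|_{\mathcal H}^2+\frac1N\le r(f^\star)+\frac{\|f^\star\|_{\mathcal H}^2}\tau+\frac1N.
\]
Adding the bound of Theorem \ref{thm:gen} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:width}}
Let $n=\lceil M^{1+\zeta/2}\rceil$ and $d=\lceil M^{\zeta/4}\rceil$. A random choice yields $n$ unit vectors in $\R^d$ whose pairwise inner products are at most $d^{-1/4}$ in absolute value. Let the input be uniform on them.

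For unit vectors with inner product $u$, the tangent kernel is $e^{-1}(\sinh u+u\cosh u)$. Its Taylor coefficients are non-negative, and positive in odd degrees. Fix an odd constant $l$ with $nd^{-l/4}\le1/2$. The matrix $(\langle x_i,x_k\rangle^l)$ is at least $I/2$, and the other entrywise powers are positive semi-definite. So the kernel matrix is at least $I/C$. For any labels $y_i=\pm1$ there is thus an $f^\star$ with $f^\star(x_i)=3y_i/2$ and $\|f^\star\|_{\mathcal H}^2\le Cn\le M^{1+\zeta}$. Its risk is zero.

The networks in question have a $1/10$-net in the uniform norm whose size has logarithm $O(Md\log M)=o(n)$. Choose the labels uniformly at random. By Hoeffding's inequality, a fixed function has $y_if(x_i)\le0$ for at least $2n/5$ indices, except with probability $e^{-n/50}$. So for some labelling every element of the net has risk at least $2/5$. Every network then has risk at least $3/10$. \qed

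\section{Proofs of the Results on Network Scaling}
\subsection{Proof of Theorem \ref{thm:lin}}
Work on $\mathcal E$, with $\Delta_s$ and $P_j$ as above. Put $\varepsilon_1=\Lambda^2\mu/\gamma$, so that $P_j\le\Gamma_j(t)\le\gamma\varepsilon_1$. Define $b_s=\rho_s-\bar\rho_s$, $W_k=h\sum_{s<k}b_s$ and
\[
\pi_{j,k}=h\sum_{s<k}\big(\nabla V_{\rho_s}(\theta_{j,s})-\nabla V_{\rho_s}(\theta_{j,0})\big).
\]
The path $\pi_{j,\cdot}$ has length at most $\varepsilon_1P_j$. Since $u_{s+1}=u_s-hJ\bar\rho_s$, we have $u_k=\Delta_k+\pi_k+JW_k$. Let $\bar f_s$ be the predictions of the linearised model. For every $w\in\R^N$,
\[
M^c\langle w,f_s-\bar f_s\rangle_N=\Xi_s(w)-\langle Jw,JW_s\rangle,\qquad
\Xi_s(w):=\sum_jV_w(\theta_{j,s})-\langle Jw,\Delta_s+\pi_s\rangle.
\]
The functional $\Xi_s$ is linear and $\Xi_0=0$. By Taylor's theorem,
\[
|(\Xi_s-\Xi_{s-1})(w)|\le\sum_j\kappa_j(w)\big(\varepsilon_1\|\theta_{j,s}-\theta_{j,s-1}\|+\|\pi_{j,s}-\pi_{j,s-1}\|\big).
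\]
Take $w=hb_s=W_{s+1}-W_s$ in the identity above. Using \eqref{eq:loss} and $h^2\|Jb_s\|^2\le\eta\|b_s\|_N^2$, we get
\[
\eta\|b_s\|_N^2+\|JW_{s+1}\|^2-\|JW_s\|^2\le2\,\Xi_s(W_{s+1}-W_s).
\]
Let $\bar\kappa^2=\sum_j\max_{k\le t}\kappa_j(W_k)^2$. Summation by parts and Cauchy--Schwarz give, for $k\le t$,
\[
\eta\sum_{s<k}\|b_s\|_N^2+\|JW_k\|^2\le2\sum_{s=1}^{k-1}(\Xi_s-\Xi_{s-1})(W_k-W_s)\le8\varepsilon_1\bar\kappa P.
\]
Let $X^2$ be the maximum over $k$ of the left side. Lemma \ref{lem:max} and \eqref{eq:cs} give $\bar\kappa\le3\Lambda^2X$, so $X\le24\Lambda^2\varepsilon_1P$. Since $P^2\le4T/3$,
\[
\frac1t\sum_{s<t}\|b_s\|_N^2\le\frac{X^2}T\le C\Lambda^4\varepsilon_1^2,\qquad
\|\Delta_k-u_k\|^2\le(X+\varepsilon_1P)^2\le C\Lambda^4\varepsilon_1^2P^2.
\]
Finally $C\Lambda^4\varepsilon_1^2=C\Lambda^8T/(\gamma^2M)$, and $C\Lambda^8\le M^{\zeta/4}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
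We make one neuron drift slowly along a valley that turns into a ridge. The valley erases its initial offset. A single example then decides on which side of the ridge it falls.

\paragraph{The Samples.} Put $L=\log M$, $\alpha=L^{-8}$, $\beta=L^{-3}$ and $n=\lfloor(N-1)/3\rfloor$. Let
\[
(p,u^\star,y)=(1/2,\ 0,\ M^{c-1}L^{-9})\ \text{ in case (i)},\qquad(p,u^\star,y)=(L^{-1/2},\ 1.2,\ L^{-9})\ \text{ in case (ii)}.
\]
The sample $S_\pm$ contains $n$ copies of each of
\[
\big((p,p/4),-y\big),\qquad\big((p,-p/4),-y\big),\qquad\big((p,0),(2+\alpha)y\big),
\]
one example $((p,\pm p/4),y)$, and at most two examples $(0,0)$ to bring the size to $N$. For a single neuron $(a,v)$ use the coordinates $u=pa_1$ and $z=pa_2/4$. Define
\[
G_\pm(u,z)=\sigma(u+z)+\sigma(u-z)-(2+\alpha)\sigma(u)-\sigma(u\pm z)/n.
\]
While all margins $|y_if(x_i,\omega_s)|$ are at most $1/2$, the loss is linear. Each neuron then independently performs gradient descent in $(a,v)$ on $vG_\pm$, with step size $\bar h=\eta M^{-c}yn/N$. We have $M^{-3}\le\bar h\le L^{-9}$. Take $t=\lceil L^8/\bar h\rceil$, so that $\eta t\le8HL^{17}\le HL^{18}$.

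\paragraph{The Loss Stays Linear.} As long as it has been linear, every output weight satisfies $|v|\le1+C\bar ht\le CL^8$. In case (i) the margins are then at most $CyM^{1-c}L^8\le C/L$.

In case (ii), a neuron that starts with $u+|z|\le1.1$ has zero output and zero gradient on the sample, so it never moves. The variables $u\pm z$ are initially Gaussian with variance $17/(16L)$, which gives $\Prob(u+|z|>1.1)\le2M^{-0.56}$. By Markov's inequality, with probability tending to one at most $\sqrt M\le M^c$ neurons are active. The margins are then at most $CyL^8\le C/L$. In both cases, induction shows that the loss is linear for all $t$ steps.

\paragraph{Dynamics of One Neuron.} A given pair starts with $u-u^\star\in[-2\beta,-\beta]$ and $|z|\le\alpha/2$ with probability at least $\alpha\beta/C$ in case (i), and at least $\alpha\beta M^{-0.72}/C$ in case (ii). With probability tending to one, some pair does so. We follow its neuron with initial output weight $1$ under both samples, while it lies in
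\[
\mathcal Q=\{|u-u^\star|\le2\beta,\ |z|\le\alpha,\ 1/2\le v\le2\}.
\]
On $\mathcal Q$, Taylor's theorem gives $G_\pm=O(\alpha)$ and
\[
\partial_uG_\pm=-\alpha\sigma'(u)+O(\alpha^2),\qquad
\partial_zG_\pm=\big(2\sigma''(u)+O(\alpha^2)\big)z\mp\sigma'(u\pm z)/n.
\]
Put $\bar\eta=\bar hp^2$, and write $\asymp$ for equality up to positive constants. Since $p^{-2}\le L$, a step from $\mathcal Q$ satisfies
\[
u_{s+1}-u_s\asymp\bar\eta\alpha,\qquad|v_{s+1}-v_s|\le CL(u_{s+1}-u_s),\qquad z_{s+1}=(1+\bar\eta\chi_s)z_s\pm\iota_s.
\]
Here $\iota_s\asymp\bar\eta/n$, so $\iota_s\ge M^{-A-4}$, and $|\chi_s|\le1$. Because $u^\star$ is an inflection, $\chi_s\le-\beta/C$ when $u_s-u^\star\le-\beta/2$, and $\chi_s\ge\beta/C$ when $u_s-u^\star\ge\beta/2$. The total change in $v$ is $O(L\beta)=o(1)$, so the neuron cannot leave $\mathcal Q$ through the constraint on $v$.

\paragraph{Contraction and Separation.} During the first $s_1=\lceil L^{9/2}/\bar\eta\rceil$ steps, $u$ increases by $O(\alpha L^{9/2})=o(\beta)$. So $\chi_s\le-\beta/C$ and $|z_s|\le\alpha/2+CL^{9/2}/n\le\alpha$ throughout. Both runs therefore remain in $\mathcal Q$, and
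\[
\pm z_{s_1}\ge\iota_{s_1-1}-\exp(-L^{3/2}/C)>0.
\]
After this, $\pm z_s\ge M^{-A-4}$ up to and including the first step outside $\mathcal Q$.

Suppose a run stayed in $\mathcal Q$ until $u-u^\star$ exceeded $\beta$. It would spend at least $\beta/(C\bar\eta\alpha)$ steps with $u-u^\star\in[\beta/2,\beta]$. These would multiply $|z|$ by at least $\exp(\beta^2/(C\alpha))=\exp(L^2/C)$, contradicting $|z|\le\alpha$. Hence each run leaves $\mathcal Q$ through $|z|>\alpha$, within $C\beta/(\bar\eta\alpha)\le CL^6/\bar h\le t$ steps.

At the earlier of the two exit times, the two values of $z$ have opposite signs and one exceeds $\alpha$ in magnitude. The corresponding weights $a_2=4z/p$ differ by more than $\alpha=(\log M)^{-8}$. \qed

\end{document}
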